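# Learning Acceleration from Single Steps: A Sharp Threshold for Training with the Ratio of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sucker, Fadili and Ochs train optimization algorithms on the ratio of consecutive losses, restart the trajectory at a geometric time, and differentiate through only one iteration. We determine what this procedure learns for the heavy-ball method on distributions of quadratic functions, in any dimension. Under two conditions on the initial error, there is a threshold at trajectory lengths of the order of the condition number $\kappa$. Above it, every equilibrium of the training is accelerated, and its momentum is optimal for its step size up to $O(1/\kappa)$. Below it, no equilibrium improves on gradient descent by more than a constant factor. A positive optimal value limits the speed-up to the logarithm of the ratio between initial and optimal loss, however long the trajectories are. Finally, we give a normalization that does not depend on the optimal value and learns an asymptotically optimal momentum from trajectories of length $\gg\sqrt\kappa\log\kappa$.

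## 1 Introduction

Momentum pays off over many iterations. Training an algorithm by differentiating through many iterations is expensive and unstable, so the derivative is usually truncated. Sucker, Fadili and Ochs (2024, Section 6.3) take truncation to its extreme. Their training loss is the ratio $\ell(x_{k+1})/\ell(x_k)$, they restart the trajectory after each step with probability $1/T$, and they report that differentiating through a *single* step is usually enough. Their PAC-Bayesian bounds certify the algorithm that comes out of the training, but do not predict which algorithm this will be. This suggests a first question:

> *Can a procedure that looks only one step ahead discover acceleration? If so, how long must its trajectories be?*

We answer it for the heavy-ball method on quadratics, the baseline of their first experiment. We measure a momentum parameter $\beta$ by its *memory* $\tau=1/(1-\sqrt\beta)$. Gradient descent has $\tau=1$. With step size $1/L$, where $L$ is the smoothness constant, the optimal choice is $\tau=\sqrt\kappa$.

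**Theorem 1 (Informal).** *Use the step size $1/L$, and suppose that both ends of the spectrum carry a fixed share of the initial loss. There are constants $c,C>0$ such that, for $T\ge C$, every equilibrium of the training satisfies the following.*

1. *If the optimal value is zero and $T\ge C\kappa$, then $\sqrt\kappa<\tau\le\sqrt\kappa+C$.*
2. *If $T\le c\kappa$, then $\tau\le C$.*
3. *If the optimal value $\ell^*$ is positive, then $\tau\le C\,(1+\mathbb E\log(\ell(x_0)/\ell^*))$.*

Corresponding statements hold when the step size is learned as well. Single steps therefore locate the optimal memory up to an additive constant. To do so, they need trajectories as long as those of *unaccelerated* gradient descent, although the resulting method works on the time scale $\sqrt\kappa$.

The threshold has a simple explanation. During the first $\tau$ steps of a trajectory, the oscillating components favor less momentum, with a derivative of order one. During the remaining steps, the slowest component favors more momentum, with a derivative of order $\tau/\kappa$. The totals are $\tau$ and $T\tau/\kappa$, and $\tau$ cancels from their comparison.

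Sucker, Fadili and Ochs observe that a positive optimal value is a weakness of their loss, and leave open how to remove it. The third statement quantifies this weakness and leads to a second question:

> *Is there a scale-invariant one-step loss that ignores the optimal value and learns acceleration from short trajectories?*

There is. Dividing by a discrete energy, computed from two iterates and their gradients, gives $\tau=(1+o(1))\sqrt\kappa$ as soon as $T\gg\sqrt\kappa\log\kappa$ (Theorem 18).

### 1.1 Related Work

#### 1.1.1 Truncation and Short-Horizon Bias

Learned optimizers are commonly trained on truncated trajectories (Andrychowicz et al., 2016; Metz et al., 2019), and Wichrowska et al. (2017) combine a logarithmic loss with random lengths. Wu et al. (2018) show that short horizons bias the step size downwards on noisy quadratics. On a deterministic quadratic, choosing step size and momentum greedily *in each iteration* gives the conjugate gradient method (Martens and Grosse, 2015). Lichtarge et al. (2022) observe no short-horizon bias for momentum in their experiments. *We show that a momentum shared between iterations is biased even without noise, and we find the trajectory length at which the bias disappears.*

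#### 1.1.2 Guarantees for the Training Procedure

Wang et al. (2021) prove that the fully unrolled logarithmic loss learns the optimal step size of gradient descent on one quadratic. Sambharya and Stellato (2024) solve short lookahead problems for iteration-dependent step sizes. Fahy et al. (2024) train iteration-dependent heavy-ball parameters one step at a time, and prove convergence by comparison with a gradient step. *To our knowledge, ours is the first proof that one-step training of a shared momentum attains the accelerated rate.*

#### 1.1.3 Hypergradient Descent

One-step derivatives also drive hypergradient descent (Almeida et al., 1999; Baydin et al., 2018). Gao et al. (2024) analyze normalized versions, including the ratio of optimality gaps, by regret bounds. The closest work is that of Chu et al. (2025), who also learn a heavy-ball momentum. They divide by a combination of the squared gradient and the squared last step, and the idea of such a denominator is theirs. Their rate for learned momentum is of the same order as without momentum, and their accelerated variant prescribes the momentum. *We analyze equilibria instead of regret, and our denominator is chosen to satisfy an exact identity.*

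#### 1.1.4 Acceleration with Unknown Constants

The behavior of the heavy-ball method on quadratics is classical (Polyak, 1964; see Goujaud et al., 2023). Several hand-designed methods accelerate on quadratics without knowing the strong convexity constant (O'Donoghue and Candès, 2015; Goujaud et al., 2022). The gradient restart test of O'Donoghue and Candès uses essentially the sign of our one-step derivative. *We claim no new complexity bound for quadratic minimization. Our results describe what training finds.*

Section 2 fixes the setting. Section 3 proves a general inequality for equilibria, and Section 4 derives the threshold from it. Section 5 treats the new normalization. Section 6 proves existence of equilibria and a convergence result for stochastic training.

## 2 Problem Setup & Assumptions

### 2.1 Notation

A problem consists of a starting point $x_0\in\mathbb R^n$ and a function
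$$\ell(x)=\ell^*+\tfrac12\langle x-x^*,H(x-x^*)\rangle,\qquad \ell^*\ge0,\quad H\succ0,\quad x_0\neq x^*.$$
We scale the smoothness constant to $L=1$. The heavy-ball method with hyperparameters $h=(\alpha,\beta)$ starts at $x_{-1}=x_0$ and iterates
$$x_{k+1}=x_k-\alpha g_k+\beta(x_k-x_{k-1}),\qquad g_k:=\nabla\ell(x_k).$$
We put $\rho:=\sqrt\beta$, $\eta:=1-\beta$ and $\tau:=1/(1-\rho)\in[1,\infty]$, so that $1/\tau\le\eta\le2/\tau$. Further, we set
$$r_k:=\tfrac1{\sqrt2}H^{1/2}(x_k-x^*),\qquad v_k:=r_k-r_{k-1},\qquad \ell_k:=\ell(x_k),$$
$$f_k:=\|r_k\|^2=\ell_k-\ell^*,\qquad G_k:=\langle r_k,Hr_k\rangle=\tfrac12\|g_k\|^2 .$$
Then $r_k=P_k(\alpha H)r_0$, where $P_{-1}=P_0=1$ and
$$P_{k+1}(t)=(1+\beta-t)P_k(t)-\beta P_{k-1}(t).$$
The *contribution* of a set of eigenvalues to $f_k$ is the squared norm of the projection of $r_k$ onto their eigenspaces. We write $f_k^>$ for the contribution of the eigenvalues $\lambda$ with $\alpha\lambda>1$.

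### 2.2 Main Assumptions and Definitions

The problem is random. Its law may be a population distribution or the empirical distribution of a training set.

**Assumption 2.** There are constants $0<m\le M\le1/16$ and $p,\nu\in(0,1]$ such that, almost surely:

1. the spectrum of $H$ lies in $[m,1]$;
2. the eigenvalues in $[m,M]$ contribute at least $p\ell_0$ to $f_0$;
3. $G_0\ge\nu\ell_0$.

The expected trajectory length satisfies $T\ge3/\nu$. We write $\kappa:=1/m$.

**Remark 3.** Condition 2 says that the ill-conditioning is present in the initial error. Condition 3 says that the first gradient step makes progress. For example, let $\ell^*=0$ and spread $\ell_0$ evenly over $n$ eigenvalues whose square roots are equidistant from $\sqrt m$ to $1$, like the spectra of Sucker, Fadili and Ochs. Then one can take $M=m$, $p=1/n$ and $\nu=1/3$.

Training takes place in $\mathcal H=[1,\bar\alpha]\times[0,1]$ with $\bar\alpha\in[1,4]$. For $\bar\alpha=1$ only the momentum is learned. For $\bar\alpha=4$ the set contains Polyak's optimal pair.

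If $x_k$ and $x_{k-1}$ are held fixed, the gradient of $\ell_{k+1}/\ell_k$ with respect to $h$ is $2(-a_k,b_k)/\ell_k$, where
$$a_k:=\langle r_{k+1},Hr_k\rangle=\tfrac12\langle g_{k+1},g_k\rangle,\qquad b_k:=\langle r_{k+1},v_k\rangle=\tfrac12\langle g_{k+1},x_k-x_{k-1}\rangle .$$
A trajectory consists of the steps $k=0,\dots,K$, where $K$ is independent of the problem and $\mathbb P\{K=k\}=T^{-1}(1-1/T)^k$. Since $\mathbb P\{K\ge k\}=T\,\mathbb P\{K=k\}$, we have
$$\mathbb E\sum_{k=0}^KX_k=T\,\mathbb E[X_K]\tag{1}$$
for functions $X_k$ of the problem with $X_K$ integrable. The mean gradient of one trajectory is therefore $2T(-A(h),B(h))$, with
$$A(h):=\mathbb E[a_K/\ell_K],\qquad B(h):=\mathbb E[b_K/\ell_K].$$

**Definition 4.** A point $h\in\mathcal H$ is *regular* if all $\ell_k$ are almost surely positive and $Z:=\mathbb E[\beta^K\ell_0/\ell_K]<\infty$. A regular point is an *equilibrium* if $h=\Pi_{\mathcal H}\big(h+(A(h),-B(h))\big)$, where $\Pi_{\mathcal H}$ is the Euclidean projection.

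By Lemma 5 below, $A$ and $B$ exist at regular points. Every equilibrium satisfies
$$\alpha=1\text{ or }A\ge0;\qquad\beta=0\text{ or }B\le0;\qquad\beta=1\text{ or }B\ge0.\tag{2}$$
An equilibrium minimizes the one-step loss on the states that it generates itself. It is thus a performatively stable point in the sense of Perdomo et al. (2020).

## 3 General Bound on the Learned Momentum

We use two lemmas, proved in Appendices A and B. The first expresses the one-step derivative through the classical Casoratian of a three-term recurrence.

**Lemma 5.** *Let $Q_k:=\alpha\beta^kG_0$, $N_k:=\|v_{k+1}\|^2+\alpha a_k$ and $R_k:=\frac12\|v_{k+1}\|^2+2\alpha a_k$. Then*
$$b_k=Q_k+\langle v_{k+1},r_k\rangle,\tag{3}$$
$$\eta\, b_k=Q_k-N_k,\tag{4}$$
$$(1+2\beta)\,b_k=Q_k+R_k-\tfrac32(f_k-f_{k+1}).\tag{5}$$
*We have $\|v_{k+1}\|^2+2a_k\ge G_k$, and $R_k\ge0$ if $\alpha=1$. Moreover, for an absolute constant $C$,*
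$$|a_k|+|b_k|+\|v_{k+1}\|^2+\ell_{k+1}\le C(\ell_k+\beta^k\ell_0).\tag{6}$$

The second lemma collects estimates for a single eigenvalue.

**Lemma 6.** *Let $t>0$, $t_\pm:=(1\pm\rho)^2$, and write $P_k=P_k(t)$. Note that $t_-=\tau^{-2}$.*

- *(a) If $t\le t_-$, then $P_k$ is non-negative and non-increasing in $k$, and*
$$P_k\ge\max\big\{\rho^k(1+k/\tau),\ (1-t\tau)^k,\ \rho^k(1+\sqrt{t_--t})^k\big\}.$$
- *(b) If $t\ge t_+$, then $(-1)^kP_k\ge\rho^k(1+k)$.*
- *(c) If $t_-<t<t_+$, then $P_k^2\le(2k+1)^2\beta^k$. If also $t\le1$, then $(1-t_-/t)P_k^2\le\frac43\beta^k$.*
- *(d) If $t\le1$, then $P_k^2\le2$.*
- *(e) If $\beta<1$, then $(P_{k+1}-P_k)P_k\le\frac12\beta^k-\frac12\min\{\eta,t/\eta\}P_k^2$.*

If $\tau\le(\alpha M)^{-1/2}$, part (a) applies to all eigenvalues in $[m,M]$, and $\alpha M\tau\le\sqrt{\alpha M}\le\frac12$. Using $1-x\ge e^{-2x}$ on $[0,\frac12]$, we obtain
$$f_k\ge p\ell_0\max\big\{\beta^k(1+k/\tau)^2,\ e^{-16M\tau k}\big\}\qquad\text{if }\tau\le(\alpha M)^{-1/2}.\tag{7}$$
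For $M=m$, this says that a method with such a memory is at most $O(\tau)$ times faster than gradient descent.

The following inequality is the source of all our upper bounds for the ratio of losses. For regular $h$, define
$$F:=\mathbb E[f_K^>/\ell_K],\qquad D:=1+\mathbb E\log(\ell_0/\ell_K).$$
Thus $D$ measures how many orders of magnitude the loss traverses in one trajectory.

**Theorem 7.** *Let $h$ be regular with $\tau\ge2$ and $B(h)\le0$, and suppose that $\alpha=1$ or $A(h)\ge0$. Then $\tau<\infty$ and*
$$2Z+F\le\frac{12}\nu\min\Big\{\frac DT,\ \frac4\tau\Big\}.$$
*By (2), this applies to every equilibrium with $\tau\ge2$.*

*Proof.* We first show that $\mathbb E[R_K/\ell_K]\ge F/8$. If $\alpha=1$, then $F=0$ and $R_k\ge0$. If $A\ge0$, then $2\alpha A\ge A$, so Lemma 5 and $f_k^>\le\alpha G_k\le4G_k$ give
$$\mathbb E\frac{R_K}{\ell_K}\ge\frac12\,\mathbb E\frac{\|v_{K+1}\|^2+2a_K}{\ell_K}\ge\frac12\,\mathbb E\frac{G_K}{\ell_K}\ge\frac F8 .$$

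Now divide (5) by $\ell_k$ and take expectations. With $B\le0$, $Q_k\ge\nu\beta^k\ell_0$ and (1), this gives
$$\nu Z+\frac F8\le\frac3{2T}\,\mathbb E\sum_{k=0}^K\Big(1-\frac{\ell_{k+1}}{\ell_k}\Big)\le\frac{3D}{2T}.\tag{8}$$
In the second step we bounded the last summand by one and the others by $\log(\ell_k/\ell_{k+1})$.

Since $1+\log x\le x$ and $\mathbb EK\le T$, we have
$$D\le Z+T\log(1/\beta)\le Z+4T/\tau,$$
where the last step uses $\tau\ge2$. Insert this into (8) and use $3/(2T)\le\nu/2$ to get $\nu Z+F/4\le12/\tau$. As $Z>0$, this forces $\tau<\infty$. Inequality (8) also gives $\nu Z+F/4\le3D/T$. The claim follows from $2Z+F\le\frac4\nu(\nu Z+F/4)$. ∎

A first consequence is that the learned memory is limited by the number of orders of magnitude seen in training.

**Corollary 8.** *Every equilibrium satisfies $\tau\le96/\nu$, or else both*
$$\tau\le\frac{48D}\nu\qquad\text{and}\qquad\tau^2\le\frac{192\,T}\nu .$$

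*Proof.* Assume $\tau>96/\nu$. Lemma 6(d) gives $\ell_k\le2\ell_0+f_k^>$, and hence $\beta^k\le2\beta^k\ell_0/\ell_k+f_k^>/\ell_k$. By Theorem 7,
$$\frac1{1+2T/\tau}\le\frac1{\beta+T\eta}=\mathbb E\beta^K\le2Z+F\le\frac{12}\nu\min\Big\{\frac DT,\frac4\tau\Big\}.$$
The right-hand side is less than $\frac12$, so $2T/\tau>1$. The left-hand side is then at least $\tau/(4T)$, and both bounds follow. ∎

**Example 9 (No normalization).** Let $\alpha=1$ and $\mathbb E\ell_0<\infty$, and train on $\ell_{k+1}$ instead of the ratio. If $\mathbb Eb_K\le0$, then (5) and (1) give
$$\nu\,\mathbb E\beta^K\,\mathbb E\ell_0\le\frac3{2T}\,\mathbb E\ell_0 .$$
Hence $2\nu/3\le1/T+2/\tau$, and so $\tau\le6/\nu$. Without normalization, the learned memory stays bounded for every trajectory length. This agrees with the ablation of Sucker, Fadili and Ochs.

## 4 Learning Acceleration with the Ratio of Losses

### 4.1 Long Trajectories

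We first show that training cannot overshoot critical damping by much.

**Proposition 10.** *Let $\ell^*=0$, let $m'>0$, and suppose that $w:=\mathbb P\{\lambda_{\min}(H)\ge m'\}>0$. Then every equilibrium satisfies*
$$\tau\le\frac1{\sqrt{\alpha m'}}+\frac{48}{\nu w}.$$

*Proof.* We may assume that $\tau\ge2$ and $u:=1-1/(\tau\sqrt{\alpha m'})>0$. On the event $\lambda_{\min}(H)\ge m'$, every eigenvalue with $t=\alpha\lambda\le1$ satisfies $t_-<t<t_+$ and $1-t_-/t\ge u$. On this event, Lemma 6(c) therefore gives
$$u\ell_k\le2\beta^k\ell_0+f_k^>.$$
Dividing by $\ell_k$ and taking expectations yields $uw\le2Z+F\le48/(\nu\tau)$. Multiply by $\tau/w$. ∎

Conversely, long trajectories push the momentum upwards throughout the overdamped regime.

**Proposition 11.** *Let $T\ge50\kappa/p$, and let $\ell^*\le pe^{-d}\ell_0$ almost surely for some $d\in(0,\infty]$. If $h\in\mathcal H$ satisfies*
$$\tau\le\min\Big\{\frac1{\sqrt{\alpha M}},\ \frac{p\,m\,d}{800M}\Big\},$$
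*then $h$ is regular and $B(h)<0$. In particular, $h$ is not an equilibrium.*

*Proof.* By (7), all $\ell_k$ are positive and
$$Z\le\frac1{pT}\sum_{k\ge0}(1+k/\tau)^{-2}\le\frac{1+\tau}{pT}\le\frac{2\tau}{pT}.$$
Since $\alpha m\le\tau^{-2}\le\eta^2$, every eigenvalue satisfies $\min\{\eta,\alpha\lambda/\eta\}\ge\alpha m/\eta\ge\alpha m\tau/2$. Thus (3), Lemma 6(e) and $G_0\le f_0\le\ell_0$ give
$$b_k\le\tfrac32\alpha\beta^k\ell_0-\tfrac14\alpha m\tau f_k .$$

Put $k_1:=50\kappa/p\le T$. For $k\le k_1$ we have $16M\tau k\le d$, so $f_k\ge\ell^*$ by (7). Hence
$$\mathbb E\frac{f_K}{\ell_K}\ge\frac12\,\mathbb P\{K\le k_1\}\ge\frac12\big(1-e^{-k_1/T}\big)\ge\frac{k_1}{4T}.$$
Combining the three displays gives $B(h)\le\frac{\alpha\tau}{pT}\big(3-\frac{50}{16}\big)<0$. The last claim follows from (2), because $\beta<1$. ∎

**Theorem 12.** *Let $\ell^*=0$ and $T\ge50\kappa/p$. Then every equilibrium satisfies*
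$$\frac1{\sqrt{\alpha M}}<\tau\le\frac1{\sqrt{\alpha m}}+\frac{48}\nu .$$

*Proof.* Apply Proposition 11 with $d=\infty$ and Proposition 10 with $m'=m$. ∎

For a given step size, the best asymptotic contraction factor of the iterates at the eigenvalue $m$ is $1-\sqrt{\alpha m}$. The next result shows that training attains it up to $O(m/\nu)$. It also bounds the probability with which a learned step size fails, which corresponds to the sublevel probability of Sucker, Fadili and Ochs.

**Corollary 13.** *In Theorem 12, let $M=m$. Then every equilibrium satisfies*
$$\sqrt\beta\le1-\sqrt{\alpha m}+48\alpha m/\nu$$
*and has the following properties.*

1. *$\mathbb P\{\ell_K\le2(2K+1)^2\beta^K\ell_0\}\ge1-192/(\nu\sqrt\kappa)$.*
2. *Suppose that $\alpha=1$, or that the eigenvalue $1$ almost surely contributes at least $p\ell_0$ to $f_0$. Then $f_k\le(2k+1)^2\beta^kf_0$ for all $k$ on every quadratic with spectrum in $[m,1]$, whether or not it occurs in training.*

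*Proof.* The bound on $\sqrt\beta=1-1/\tau$ follows from Theorem 12. That theorem also gives $t_-<\alpha m$ and $\tau>\sqrt\kappa/2\ge2$.

By Markov's inequality and Theorem 7, the event $f_K^>>\ell_K/2$ has probability at most $2F\le96/(\nu\tau)$. Outside this event, $\ell_K\le2(f_K-f_K^>)$, and Lemma 6(c) proves the first property.

For the second property, by Lemma 6(c) it suffices to show $\alpha<t_+$. This is clear for $\alpha=1$. Otherwise, suppose that $\alpha\ge t_+$. Lemma 6(b) gives
$$Z\le\frac1{pT}\sum_{k\ge0}(1+k)^{-2}\le\frac2{pT}.$$
By (2) we have $A\ge0$ and $B=0$. Lemma 5 then yields
$$\frac m2\le\frac12\,\mathbb E\frac{\|v_{K+1}\|^2+2a_K}{\ell_K}\le\mathbb E\frac{N_K}{\ell_K}=\mathbb E\frac{Q_K}{\ell_K}\le4Z\le\frac8{pT}.$$
This contradicts $T\ge50\kappa/p$. ∎

### 4.2 Short Trajectories

For $M=m$, trajectories of length of order $\kappa$ are necessary for *every* distribution that satisfies Assumption 2.

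**Theorem 14.** *If $T\le\nu/(1536M)$, then every equilibrium satisfies*
$$\tau\le\frac{96}\nu\log\frac ep .$$

*Proof.* We may assume $\tau>96/\nu$. Corollary 8 gives $\tau^2\le192T/\nu\le1/(8M)$, so (7) applies. Therefore
$$D\le\log(e/p)+16M\tau T\le\log(e/p)+\nu\tau/96 .$$
The other bound of Corollary 8 now gives $\tau\le\frac{48}\nu\log(e/p)+\tau/2$. ∎

For $M=m$ and fixed $p,\nu$, Theorems 12 and 14 match up to a constant factor in $T$. The dependence on $p$ in Theorem 12 cannot be improved either.

**Example 15.** Let $\bar\alpha=1$, $\ell^*=0$ and $H=\operatorname{diag}(m,1)$. Let the eigenvalue $m$ contribute exactly $p\ell_0$, with $p\le10^{-4}$, and take $M=m$ and $\nu=\frac12$. We claim that for $6\le T\le10^{-4}\kappa/p$ there is an equilibrium with $\beta<\frac14$.

Consider $\beta=\frac14$, that is, $\tau=2$. Since $P_1(1)=0$, we have $\ell_1\le p\ell_0$, so $Z\ge1/(8pT)$. By (7),
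$$D\le\log(e/p)+32mT\le\log(e/p)+0.0032/p<\frac1{96p}.$$
Thus $Z>12D/T$, and Theorem 7 forces $B(1,\frac14)>0$. By (6), (7) and dominated convergence, $B(1,\cdot)$ is continuous on $[0,\frac14]$. Hence either $B(1,0)\ge0$ or $B(1,\cdot)$ has a zero in $(0,\frac14)$. Both cases give the claimed equilibrium.

### 4.3 Positive Optimal Values and Easy Problems

There are two situations in which longer trajectories do not help.

**Corollary 16.** *If $\ell^*>0$ almost surely, then every equilibrium satisfies*
$$\tau\le\frac{48}\nu\Big(2+\mathbb E\log\frac{\ell_0}{\ell^*}\Big).$$

*Proof.* Use $\ell_K\ge\ell^*$ in Corollary 8. ∎

This order is sharp. Let $M=m$, $T\ge50\kappa/p$ and $\ell^*=pe^{-d}\ell_0$ with $1\le d\le\sqrt\kappa$. Proposition 11 and Corollary 16 then show that $\tau$ is of order $d$, with constants depending only on $p$ and $\nu$. Full acceleration thus requires $\ell^*/\ell_0$ to be exponentially small in $\sqrt\kappa$.

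**Remark 17.** Theorem 7 and Proposition 10 do not use condition 2 of Assumption 2. Suppose that $\ell^*=0$ and that one percent of the problems satisfy $\lambda_{\min}(H)\ge\frac14$. Then $\tau\le2+4800/\nu$, however ill-conditioned the other problems are and however large $T$ is. The ratio of losses tunes the momentum to the easiest problems in the distribution.

## 5 A Training Loss for Short Trajectories

Identity (4) suggests a different denominator. Fix $\alpha=1$, let $\beta\in[\frac14,1]$, and train on $\ell_{k+1}/N_k$, where
$$N_k=\tfrac12\langle g_{k+1}-g_k,\,x_{k+1}-x_k\rangle+\tfrac12\langle g_{k+1},g_k\rangle$$
is treated as a constant in the differentiation. For $\beta=1$, this is the conserved energy of the leapfrog scheme. The mean derivative is now proportional to
$$\tilde B(\beta):=\mathbb E[b_K/N_K],$$
and equilibria are the solutions of $\beta=\Pi_{[1/4,1]}(\beta-\tilde B(\beta))$.

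The quotient $b_k/N_k$ is invariant under rescaling the error and does not depend on $\ell^*$. In this section we therefore impose Assumption 2 on $\ell-\ell^*$, so that $\ell_0=f_0$. We require condition 2 only with probability $0.99$, which admits the situation of Remark 17.

**Theorem 18.** *We have $N_k>0$ and $|b_k|\le(12+\sqrt\kappa)N_k$. With $\gamma:=48\log(6\kappa/p)/T$, every equilibrium satisfies*
$$\frac1{\sqrt{M+\gamma^2}}<\tau\le\sqrt\kappa+\frac8\nu .$$
*In particular, let $M=m$, let $\nu$ be fixed, and let $\kappa\to\infty$ with $T/(\sqrt\kappa\log(\kappa/p))\to\infty$. Then $\tau/\sqrt\kappa\to1$.*

*Proof.* *Bounds on the denominator.* Consider one coordinate in an eigenbasis of $H$, with eigenvalue $t\le1$. Let $r$ and $v$ be the coordinates of $r_k$ and $v_{k+1}$, and let $N$ and $Q$ be the corresponding terms of $N_k$ and $Q_k$. Then $N=v^2+tvr+tr^2$, so
$$N\ge\tfrac34tr^2\qquad\text{and}\qquad N\ge\tfrac12(v^2+tr^2)\ge\sqrt t\,|vr| .$$
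Identities (3) and (4) hold in each coordinate and give $\beta Q=N+\eta vr$.

If $t\le t_-$, then $vr\le0$ by Lemma 6(a). Otherwise $\eta\le2\sqrt t$, so $\eta vr\le2N$. In both cases $Q\le3N/\beta\le12N$. Summing over the coordinates and using (3), we obtain
$$0<Q_k\le12N_k,\qquad N_k\ge\tfrac34G_k,\qquad|b_k|\le(12+\sqrt\kappa)N_k .$$

*Too little momentum.* Let $\tau\le(M+\gamma^2)^{-1/2}$. Since $\tau\ge2$, we have $\gamma\le\frac12$, and hence $T\ge48$. Whenever condition 2 holds, Lemma 6(a) gives
$$G_k\ge mp\,\ell_0\,\beta^k(1+\gamma)^{2k}\ge mp\,e^{\gamma k}Q_k .$$
For $k\ge T/48$, it follows that $Q_k/N_k\le\frac{4\kappa}{3p}e^{-\gamma k}\le\frac29$. Moreover, $\mathbb P\{K<T/48\}\le\frac1{48}+\frac1T\le\frac1{24}$. By (4),
$$\eta\tilde B(\beta)=\mathbb E\frac{Q_K}{N_K}-1\le12\Big(\frac1{24}+\frac1{100}\Big)+\frac29-1<0 .$$
Since $\beta<1$, this point is not an equilibrium.

*Too much momentum.* Let $\tau>\sqrt\kappa+8/\nu$ and put $u:=1-\sqrt\kappa/\tau$, so that $u\tau>8/\nu$. By (4),
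$$\frac{b_k}{N_k}-\frac{b_k}{Q_k}=\frac{\eta b_k^2}{N_kQ_k}\ge0 .$$
Set $\phi_k:=f_k/Q_k$. Then $\phi_0\le1/\nu$, and Lemma 6(c) gives $0\le\phi_k\le4/(3u\nu)$. Since $R_k\ge0$ and $Q_{k+1}=\beta Q_k$, identity (5) yields
$$(1+2\beta)\frac{b_k}{Q_k}\ge1-\frac32\big(\phi_k-\phi_{k+1}+\eta\phi_{k+1}\big).$$
By (1) and telescoping, $\mathbb E[\phi_K-\phi_{K+1}]\le1/(\nu T)\le\frac13$. Therefore
$$(1+2\beta)\tilde B(\beta)\ge\frac12-\frac{2\eta}{u\nu}\ge\frac12-\frac4{u\tau\nu}>0 .$$
Since $\beta>\frac14$, this point is not an equilibrium either. ∎

## 6 Learning Procedure

It remains to show that equilibria exist and that the bounds apply to stochastic training. For the ratio of losses there is an obstacle: all components of the error might vanish in the same iteration. The next lemma, proved in Appendix C, excludes this for almost all spectra.

**Lemma 19.** *For Lebesgue-almost every $(\lambda_1,\lambda_2,\lambda_3)\in[m,1]^3$ there is a $\delta>0$ such that*
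$$\max_i|P_k(\alpha\lambda_i)|\ge\delta k^{-8}\rho^k\qquad\text{for all }k\ge1\text{ and }(\alpha,\beta)\in[1,4]\times[\tfrac14,1].$$

We call a problem *generic* if $H$ has three such eigenvalues, each with a positive contribution to $f_0$.

For $\alpha=1$, we consider the following procedure, with deterministic learning rates $\varepsilon_j>0$ such that $\sum_j\varepsilon_j=\infty$ and $\sum_j\varepsilon_j^2<\infty$.

1. Draw a problem and a length $K$, independently of the past.
2. Run one trajectory with momentum $\beta_j$. Set $\xi_j:=\sum_{k\le K}b_k/\ell_k$, or $\xi_j:=\sum_{k\le K}b_k/N_k$ for the loss of Section 5.
3. Let $\beta_{j+1}$ be the projection of $\beta_j-\varepsilon_j\xi_j$ onto $[0,1]$, respectively $[\frac14,1]$.

**Theorem 20.** *Consider either the ratio of losses on a finite training set of generic problems, or the loss of Section 5 on any distribution allowed there. Then an equilibrium exists. If only the momentum is learned, then almost surely every accumulation point of $(\beta_j)$ lies between the smallest and the largest equilibrium. It therefore satisfies the bounds on $\tau$ of Section 4, respectively Section 5.*

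*Proof.* For the ratio of losses, we have $\ell_k>0$ and $\beta^k\ell_0/\ell_k\le C'(k+1)^{16}$ uniformly on $\mathcal H$, for a constant $C'$ depending on the training set. This follows from Lemma 19 for $\beta\ge\frac14$ and from (7) for $\beta\le\frac14$. By (6), the one-step derivatives grow at most polynomially in $k$, uniformly in $h$. For the loss of Section 5, they are bounded by Theorem 18.

In both cases the mean gradient is therefore continuous, and $\xi_j$ has uniformly bounded conditional second moments. Brouwer's theorem gives an equilibrium.

Now let only the momentum be learned, and write $B$ for the relevant function of $\beta$. Let $I$ be the closed interval spanned by the equilibria. By the intermediate value theorem, $B<0$ to the left of $I$ and $B>0$ to its right. The function $\operatorname{dist}(\cdot,I)^2$ has a $2$-Lipschitz derivative and is not increased by the projection. Hence $V_j:=\operatorname{dist}(\beta_j,I)^2$ satisfies
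$$\mathbb E[V_{j+1}\mid\beta_0,\dots,\beta_j]\le V_j-2T\varepsilon_j|B(\beta_j)|\sqrt{V_j}+C''\varepsilon_j^2 .$$
By the almost-supermartingale theorem of Robbins and Siegmund (1971), $V_j$ converges and $\sum_j\varepsilon_j|B(\beta_j)|\sqrt{V_j}<\infty$, almost surely. Since $|B|$ is bounded away from zero at any fixed positive distance from $I$, the limit of $V_j$ is zero. ∎

## 7 Discussion and Limitations

In this model, the roles of the design choices of Sucker, Fadili and Ochs can be separated. One-step training on plain function values does not learn acceleration. Training on the ratio of losses learns it very precisely, provided that the trajectories have length of order $\kappa$, the optimal value is negligible, and almost no problem is easy. The normalization of Section 5 relaxes all three requirements.

The results have four main limitations. First, they concern quadratics and coefficients shared between iterations. A neural update can distinguish the beginning of a trajectory from its end, so our negative results do not transfer to the networks of Sucker, Fadili and Ochs. Second, we restrict the step size to $[1/L,4/L]$. When it is learned, we locate the momentum of all equilibria, but prove neither that training converges nor that the step size is optimal. Section 5 treats a fixed step size only. Third, Theorem 20 concerns one gradient update per trajectory and gives no rate, whereas the original procedure applies Adam after every step and includes a probabilistic constraint. Finally, the constants are not optimized, and we have not tested the new loss numerically.

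## Appendix A. Proof of Lemma 5

The matrix $S:=(1+\beta)I-\alpha H$ is symmetric, and $r_{k+1}+\beta r_{k-1}=Sr_k$. Hence
$$\langle r_{k+2}+\beta r_k,r_k\rangle=\langle r_{k+1},Sr_k\rangle=\langle r_{k+1},r_{k+1}+\beta r_{k-1}\rangle .$$
This says that $\|r_k\|^2-\langle r_{k+1},r_{k-1}\rangle$ is multiplied by $\beta$ in each step. Its value at $k=0$ is $\alpha G_0$, so it equals $Q_k$. This is (3).

Taking the inner product of $\beta v_k=v_{k+1}+\alpha Hr_k$ with $r_{k+1}$ gives $\beta b_k=\langle v_{k+1},r_k\rangle+N_k$. Subtracting this from (3) gives (4).

Since $2\langle v_{k+1},r_k\rangle=f_{k+1}-f_k-\|v_{k+1}\|^2$, three times (3) minus twice (4) is (5).

The two inequalities follow from $0\preceq H\preceq I$ and
$$2a_k=G_k+G_{k+1}-\langle v_{k+1},Hv_{k+1}\rangle,$$
$$4a_k=\langle r_k+r_{k+1},H(r_k+r_{k+1})\rangle-\langle v_{k+1},Hv_{k+1}\rangle .$$

Finally, (3) and (4) give
$$\beta Q_k=\|v_{k+1}\|^2+\langle v_{k+1},(\eta I+\alpha H)r_k\rangle+\alpha G_k .$$
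Thus $\|v_{k+1}\|^2\le Q_k+5\|v_{k+1}\|\|r_k\|$, and so $\|v_{k+1}\|^2\le2Q_k+25f_k$. Together with $Q_k\le4\beta^k\ell_0$, $r_{k+1}=r_k+v_{k+1}$ and (3), this proves (6). ∎

## Appendix B. Proof of Lemma 6

For $\beta=0$ we have $P_k=(1-t)^k$, and all claims are immediate. Let $\beta>0$, and put $y_k:=\rho^{-k}P_k$ and $c:=(1+\beta-t)/(2\rho)$. Then
$$y_{-1}=\rho,\qquad y_0=1,\qquad y_{k+1}=2cy_k-y_{k-1},$$
and $1-c=(t-t_-)/(2\rho)$, $1+c=(t_+-t)/(2\rho)$. We prove (e) separately in each of the three regimes.

*The case $t\le t_-$.* Here $c\ge1$. Since $y_{k+1}-y_k=y_k-y_{k-1}+2(c-1)y_k$, induction shows that all increments are at least $1-\rho$. Hence $y_k\ge1+k/\tau$.

The characteristic roots $z_\pm=\rho(c\pm\sqrt{c^2-1})$ satisfy $z_+z_-=\beta$ and $(1-z_+)(1-z_-)=t$. It follows that $\beta\le z_-\le\rho\le z_+<1$ and
$$t/\eta\le1-z_+\le t\tau,\qquad z_+\ge\rho\big(1+\sqrt{2(c-1)}\big)\ge\rho\big(1+\sqrt{t_--t}\big).$$
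The recurrence gives $P_{k+1}-z_+P_k=(1-z_+)z_-^{k+1}$. Therefore $P_k\ge z_+^k$, and
$$P_{k+1}-P_k=-(1-z_+)(P_k-z_-^{k+1})\le0 .$$
This proves (a). Multiplying the last identity by $P_k$ and using $z_-^{k+1}P_k\le\frac12(\beta^k+P_k^2)$ proves (e).

*The case $t\ge t_+$.* The sequence $(-1)^ky_k$ satisfies the same recurrence with $-c\ge1$ in place of $c$, and its first increment is $1+\rho$. The induction above gives (b). In particular $P_{k+1}P_k\le0$, which implies (e).

*The case $t_-<t<t_+$.* Write $c=\cos\omega$ with $\omega\in(0,\pi)$. Then
$$y_k=\frac{\sin((k+1)\omega)-\rho\sin(k\omega)}{\sin\omega},\tag{9}$$
so $|y_k|\le2k+1$. The recurrence preserves $y_{k+1}^2-2cy_ky_{k+1}+y_k^2$, whose value at $k=-1$ is $t$. Thus
$$(y_{k+1}-cy_k)^2+(1-c^2)y_k^2=t .$$
For $t\le1$ we have $t_+-t\ge3\beta$, so $1-c^2\ge\frac34(t-t_-)$. This proves (c).

The same invariant gives $|P_{k+1}-c\rho P_k|\le\sqrt t\,\rho^k$. Since $1-c\rho=(\eta+t)/2$,
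$$(P_{k+1}-P_k)P_k\le-\tfrac{\eta+t}2P_k^2+\sqrt t\,\rho^k|P_k|\le-\tfrac\eta2P_k^2+\tfrac12\beta^k ,$$
which proves (e).

*Part (d).* Put $w_k:=P_k-P_{k-1}$ and $W_k:=tP_kP_{k-1}+\frac{1+\beta}2w_k^2$. Multiplying $w_{k+1}-\beta w_k=-tP_k$ by $w_{k+1}+w_k$ gives
$$W_{k+1}-W_k=-\tfrac\eta2(w_{k+1}+w_k)^2\le0 .$$
Hence, for $t\le1$,
$$t=W_0\ge W_k\ge tP_k^2-tP_kw_k+\tfrac12w_k^2\ge t(1-t/2)P_k^2\ge\tfrac t2P_k^2 .\qquad∎$$

## Appendix C. Proof of Lemma 19

We use the notation of Appendix B with $t=\alpha\lambda$, and put $\psi_k(h,\lambda):=\min\{1,|y_k|\}$. By Lemma 6(a) and (b), $\psi_k=1$ whenever $|c|\ge1$.

By (9), $y_k=U_k(c)-\rho U_{k-1}(c)$, where $U_k$ is the Chebyshev polynomial of the second kind. Markov's inequality for polynomials gives $|U_k'|\le k^2(k+1)$ on $[-1,1]$. Hence $\psi_k$ is $Ck^3$-Lipschitz in $h\in[1,4]\times[\frac14,1]$, with an absolute constant $C$.

Fix $h$ and $\varepsilon<1$. Since $|e^{i\omega}-\rho|^2=t$, formula (9) can be written as
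$$y_k=\sqrt t\,\frac{\sin(k\omega+\varphi(\omega))}{\sin\omega},\qquad\varphi(\omega):=\arg(e^{i\omega}-\rho)\in[0,\pi],$$
where $\varphi'(\omega)=(1-\rho\cos\omega)/t\ge0$. Thus $\psi_k\le\varepsilon$ forces $|\sin(k\omega+\varphi(\omega))|\le\varepsilon\sqrt\kappa$.

The phase $k\omega+\varphi(\omega)$ has derivative at least $k$ and takes values in $[0,(k+1)\pi]$. So these $\omega$ form a set of measure at most $2\pi\varepsilon\sqrt\kappa$. Since $\lambda$ is a $2$-Lipschitz function of $\omega$, the set $\{\lambda:\psi_k(h,\lambda)\le\varepsilon\}$ has measure at most $4\pi\varepsilon\sqrt\kappa$.

Now let $\varepsilon<\frac12$, and take an $\varepsilon/(Ck^3)$-net of the rectangle with $O(k^6/\varepsilon^2)$ points. If $\max_i\psi_k(h,\lambda_i)\le\varepsilon$ for some $h$, the same holds with $2\varepsilon$ at a point of the net. The triples for which this happens therefore have measure
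$$O(k^6/\varepsilon^2)\cdot(8\pi\varepsilon\sqrt\kappa)^3=O(\kappa^{3/2}k^6\varepsilon).$$
Choose $\varepsilon=\delta k^{-8}$ and sum over $k\ge1$. The triples that violate the claim for a given $\delta<\frac12$ have measure $O(\kappa^{3/2}\delta)$, which tends to zero with $\delta$. ∎

## References

- L. B. Almeida, T. Langlois, J. D. Amaral, A. Plakhov. Parameter adaptation in stochastic optimization. In *On-Line Learning in Neural Networks*, 1999.
- M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.
- A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.
- Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.
- P. Fahy, M. Golbabaee, M. J. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260, 2024.
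- W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
- B. Goujaud, A. Taylor, A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367, 2022.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- J. Lichtarge, C. Alberti, S. Kumar. Simple and effective gradient-based tuning of sequence-to-sequence models. arXiv:2209.04683, 2022.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- L. Metz, N. Maheswaranathan, J. Nixon, C. D. Freeman, J. Sohl-Dickstein. Understanding and correcting pathologies in the training of learned optimizers. *ICML*, 2019.
- B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics* 15, 2015.
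- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- R. Sambharya, B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717, 2024.
- M. Sucker, J. Fadili, P. Ochs. Learning-to-optimize with PAC-Bayesian guarantees: theoretical considerations and practical implementation. arXiv:2404.03290, 2024.
- X. Wang, S. Yuan, C. Wu, R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. *ICML*, 2021.
- O. Wichrowska et al. Learned optimizers that scale and generalize. *ICML*, 2017.
- Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*, 2018.
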